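# A Viscosity Method with Memory for Split Variational Inclusion and Split Fixed Point Problems under Relative Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study common solutions of a split variational inclusion problem and a split fixed point problem for nonexpansive mappings in real Hilbert spaces, assuming that one exists. Each step is computed with an error measured relative to the length of the whole step. We replace the last iterate in the viscosity algorithm by a power-law mean of all earlier iterates. The new algorithm converges strongly to the viscosity solution whenever the relative errors tend to zero, however slowly. The algorithm without memory can diverge under the same assumption. For a known constant error level $\eta\in(0,1)$, we show that the best worst-case residual of deterministic methods after $N$ evaluations in infinite dimensions is of order $N^{-(2/\pi)\arccos\eta}$, up to logarithmic factors. Strong convergence to some common solution can be guaranteed for every known level $\eta<1$, but not for $\eta=1$.

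## Keywords

Split Variational Inclusion Problem, Split Fixed Point Problem, Viscosity Method, Relative Error, Strong Convergence, Optimal Rate

## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a nonzero bounded linear operator with adjoint $A^*$, and $L=\|A\|^2$. A mapping is nonexpansive if it is $1$-Lipschitz, and an $\alpha$-contraction if it is $\alpha$-Lipschitz with $\alpha\in(0,1)$. It is averaged if it is a proper convex combination of the identity and a nonexpansive mapping. The resolvent of a maximal monotone operator $B$ is $J_\lambda^B=(I+\lambda B)^{-1}$, where $\lambda>0$.

We consider two descendants of the split feasibility problem [1]. For $S:H_1\to H_1$ and $U:H_2\to H_2$, the split fixed point problem (SFPP) [2] asks for a point of

$$F=\{x\in H_1: Sx=x,\ UAx=Ax\}.\tag{1.1}$$

For maximal monotone operators $B_1$ on $H_1$ and $B_2$ on $H_2$, the split variational inclusion problem (SVIP) [3] asks for a point of

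$$\Gamma=\{x\in H_1: 0\in B_1x,\ 0\in B_2(Ax)\}.\tag{1.2}$$

We write $\Omega=\Gamma\cap F$.

Byrne *et al.* [4] solved the SVIP by iterating $J_\lambda^{B_1}(I+\gamma A^*(J_\lambda^{B_2}-I)A)$. Kazmi and Rizvi [5] added a fixed point constraint and used the viscosity technique of [6] [7] [8]. In 2023, Wang, Zhao and Zhao [9] treated (1.1) and (1.2) together. In terms of

$$T=S\big(I-\tau A^*(I-U)A\big)J_\lambda^{B_1}\big(I-\gamma A^*(I-J_\lambda^{B_2})A\big),\tag{1.3}$$

their algorithm is

$$y_n=Tx_n,\qquad x_{n+1}=\theta_nf(x_n)+(1-\theta_n)y_n.\tag{1.4}$$

They proved strong convergence to the viscosity solution $z=P_\Omega f(z)$. Their assumptions are that $\Omega\ne\emptyset$, $S$ and $U$ are averaged, $f$ is a contraction, $\gamma,\tau\in(0,1/L)$, $\theta_n\to0$, $\sum\theta_n=\infty$ and $\sum|\theta_{n+1}-\theta_n|<\infty$.

Much is known when $T$ is evaluated exactly. Suzuki [10] showed that Halpern's iteration for an averaged mapping does not need the last condition. Lieder [11] obtained the tight residual bound of order $1/N$, and Park and Ryu [12] proved its optimality.

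Resolvents, however, are usually computed by inner iterations. We call $y$ an **$\eta$-value of $T$ at $x$** if

$$\|y-Tx\|\le\eta\|y-x\|.\tag{1.5}$$

Rockafellar [13] used this criterion for the proximal point algorithm, with levels satisfying $\sum\eta_n<\infty$. For errors in the argument of the resolvent, which form a special case of (1.5), Han and He [14] required only $\sum\eta_n^2<\infty$. For the Halpern version, Tian and Wang [15] obtained strong convergence if $\sum\eta_n^2<\infty$ or $\eta_n^2/\theta_n\to0$. Recent quantitative results for additive errors are in [16].

Constant levels have been allowed under additional assumptions. The method of Solodov and Svaiter [17] needs an exact point of the graph of the monotone operator at each step, which amounts to an exact value of the resolvent. Lessard *et al.* [18] treat relative gradient noise under strong convexity. We know of no convergence theorem for (1.1)-(1.2), or for a single general nonexpansive mapping, under (1.5) with only $\eta_n\to0$.

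Assuming that $S$ and $U$ are nonexpansive, $\Omega\neq\emptyset$ and $\gamma,\tau\in(0,1/L)$, we prove the following.

1) A version of (1.4) with memory converges strongly to the same point $z$ as soon as $\eta_n\to0$. The levels $\eta_n$ need not be known (Theorem 3.1). No choice of $\theta_n\to0$ gives (1.4) this property (Example 3.1).

2) For a known constant level $\eta\in(0,1)$, the optimal exponent of the residual for deterministic methods in infinite dimensions is $\frac2\pi\arccos\eta$ (Theorem 3.2).

3) For every known $\eta<1$, there is a method converging strongly to a point of $\Omega$ (Theorem 3.3). For $\eta=1$ there is none (Example 3.2).

Several ingredients come from other settings. Means of earlier iterates go back to Mann [19]. Our weights are those of a fractional difference. Related kernels appear in the nonlinear Volterra equations of Clément and Nohel [20], and the sector property of the weights was used for linear operators by Dungey [21]. The idea of testing a monotonicity inequality against a convolution is due to Zames and Falb [22]; see also [18]. Our lower bound combines a Markov inequality at a corner, of the kind found by Szegő [23], with Nemirovsky's rotation argument [24].

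## 2. Preliminaries

We make the following standing assumption.

**(H)** $B_1$ and $B_2$ are maximal monotone, $S$ and $U$ are nonexpansive, $\Omega\ne\emptyset$, $\lambda>0$, $\gamma,\tau\in(0,1/L)$, and $T$ is given by (1.3).

The first two lemmas are standard.

**Lemma 2.1.** Under (H), $T$ is nonexpansive and $Fix(T)=\Omega$.

**Proof.** Let $V$ be nonexpansive on $H_2$, let $t\in(0,1/L)$, and put $G=I-tA^*(I-V)A$. For $r=(I-V)Ax-(I-V)Ax'$ we have $2\langle Ax-Ax',r\rangle\ge\|r\|^2$. Hence

$$\|Gx-Gx'\|^2\le\|x-x'\|^2-t(1-tL)\|r\|^2.$$

Thus the four factors of $T$ are nonexpansive, and they all fix each point of $\Omega$.

If $Tx=x$ and $p\in\Omega$, then no factor decreases the distance to $p$ when they are applied in turn to $x$. The displayed inequality and the firm nonexpansiveness of $J_\lambda^{B_1}$ give successively $J_\lambda^{B_2}Ax=Ax$, $J_\lambda^{B_1}x=x$ and $UAx=Ax$. Then $Sx=Tx=x$. ∎

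In particular, $\Omega$ is closed and convex. We write $d(x)=\|x-P_\Omega x\|$.

**Lemma 2.2.** [25] If $T$ is nonexpansive on a Hilbert space, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.

For $\beta\in(0,1)$, define $c_k$, $v_n$ and $\alpha_n$ by

$$\sum_{k\ge1}c_k\zeta^k=1-(1-\zeta)^\beta,\qquad \sum_{n\ge0}v_n\zeta^n=(1-\zeta)^{-\beta},\qquad \alpha_n=1-\sum_{k=1}^{n+1}c_k.\tag{2.1}$$

Explicitly, $c_1=\beta$, $c_{k+1}=\frac{k-\beta}{k+1}c_k$ and $\alpha_n=\prod_{j=1}^{n+1}(1-\beta/j)$. All these numbers lie in $(0,1]$, and $\sum c_k=1$. The asymptotics of binomial coefficients give

$$c_k\le Ck^{-1-\beta},\qquad \alpha_n\le C(n+1)^{-\beta},\qquad v_n\le C(n+1)^{\beta-1}.\tag{2.2}$$

Here and below, $C$ denotes constants depending only on $\beta$.

**Lemma 2.3.** Suppose that real sequences satisfy

$$s_{n+1}\le\alpha_n\delta_n+\sum_{k=0}^nc_{n+1-k}(s_k+t_k),\qquad n\ge0.$$

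Then

$$s_n\le v_ns_0+\sum_{k<n}v_{n-1-k}\alpha_k\delta_k+\sum_{k<n}v_{n-k}t_k.$$

Moreover, $v_n+\sum_{k<n}v_{n-1-k}\alpha_k=1$.

**Proof.** For formal generating series, the hypothesis gives the coefficientwise inequality

$$(1-c(\zeta))s(\zeta)\le s_0+\sum_n\alpha_n\delta_n\zeta^{n+1}+c(\zeta)t(\zeta).$$

Multiply by $v(\zeta)$, which has positive coefficients, and use $v(1-c)=1$ and $vc=v-1$. The identity follows from the case $s_n=\delta_n=1$, $t_n=0$, in which equality holds throughout. ∎

Let $\ell^2=\ell^2(\mathbb Z;H_1)$, with norm $\|\cdot\|_2$, and put $(c*y)_n=\sum_{k\ge1}c_ky_{n-k}$. For $\varepsilon\in[0,1]$, define

$$Dy=y-(1-\varepsilon)\,c*y,\qquad \Lambda=\tfrac12(D+D^*).$$

The form $[a,b]=\langle\Lambda a,b\rangle$ is symmetric and positive semidefinite, since

$$[a,b]=\varepsilon\sum_j\langle a_j,b_j\rangle+\frac{1-\varepsilon}2\sum_{k\ge1}c_k\sum_j\langle a_{j+k}-a_j,b_{j+k}-b_j\rangle.\tag{2.3}$$

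The next estimate controls relative errors without any summability assumption.

**Lemma 2.4.** Let $h\in(0,1]$ and put

$$\kappa=\cos(\beta\pi/2),\qquad \sigma=(1-2^{\beta-1}h)\kappa.\tag{2.4}$$

Let $0\le\eta<\sigma$ and $E\ge0$. Suppose that $x,y,w\in\ell^2$ satisfy

$$\|y-x-w\|_2\le\eta\|y-x\|_2,\qquad \Big[x+\frac{w}{2h},\,w\Big]\le E\|w\|_2.$$

Then, with $r=x-(1-\varepsilon)\,c*y$,

$$\max\{\kappa\|y-x\|_2,\ \varepsilon\|x\|_2\}\le\frac{3\|r\|_2+2E}{\sigma-\eta}.$$

**Proof.** The Fourier symbol of $D$ is $m=\varepsilon+(1-\varepsilon)(1-\zeta)^\beta$, $|\zeta|=1$. That of $\Lambda$ is $\operatorname{Re}m\ge\varepsilon$. We claim that

$$\kappa|m|\le\operatorname{Re}m,\qquad |m|^2\le2^\beta\operatorname{Re}m.$$

Write $1-\zeta=2\cos\psi\,e^{i\psi}$ with $|\psi|\le\pi/2$. For $\varepsilon=0$, the first inequality is $\cos\beta\psi\ge\kappa$. The second is $(\cos\psi)^\beta\le\cos\beta\psi$, which follows from the concavity of $\log\cos$. Each inequality defines a convex set containing $1$, so both hold for every $\varepsilon$.

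Put $X=\|\Lambda y\|_2$, $R=\|r\|_2$ and $Y=X+R$. Parseval's identity, in the complexification of $H_1$, gives

$$[y,Dy]=X^2,\quad \kappa\|Dy\|_2\le X,\quad \varepsilon\|y\|_2\le X,\quad [Dy,Dy]\le2^\beta X^2,\quad [r,r]\le2^\beta R^2.$$

For $g=y-x=Dy-r$ it follows that

$$\kappa\|g\|_2\le Y,\qquad \varepsilon\|x\|_2\le Y,\qquad [g,g]\le2^\beta Y^2.\tag{2.5}$$

Since $\|w\|_2\le2\|g\|_2$, the second hypothesis yields

$$[y,w]\le E\|w\|_2+[g,w]-\frac1{2h}[w,w]\le E\|w\|_2+\frac h2[g,g]\le\frac{2EY}\kappa+2^{\beta-1}hY^2.$$

Writing $Dy=w+(g-w)+r$, we get

$$X^2=[y,Dy]\le\frac{2EY}\kappa+2^{\beta-1}hY^2+\frac\eta\kappa Y^2+XR.$$

Add $2XR+R^2$ to both sides and use $3XR+R^2\le3YR$. This gives $(\sigma-\eta)Y^2\le(2E+3R)Y$, and (2.5) finishes the proof. ∎

We shall verify the second hypothesis of Lemma 2.4 as follows. Suppose that $T0=0$. For points $x_j\in H_1$ put

$$w_j=h(Tx_j-x_j),\qquad \mu_j=x_j+\frac{w_j}{2h}=\frac{x_j+Tx_j}2.$$

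Then $\langle\mu_i-\mu_j,w_i-w_j\rangle=\frac h2(\|Tx_i-Tx_j\|^2-\|x_i-x_j\|^2)$. Nonexpansiveness therefore gives

$$\langle\mu_i-\mu_j,w_i-w_j\rangle\le0,\qquad \langle\mu_j,w_j\rangle\le0,\qquad \|\mu_j\|\le\|x_j\|.\tag{2.6}$$

## 3. Main Results

We begin with the strong convergence theorem. In the algorithm below, the coefficients of $f(x_n),y_0,\dots,y_n$ are positive and sum to one.

**Theorem 3.1.** For each $\beta\in(\frac12,1)$ there is a constant $K$, depending only on $\beta$, with the following property. Assume (H), let $f:H_1\to H_1$ be an $\alpha$-contraction, and let $z=P_\Omega f(z)$. Let $x_0\in H_1$ and, with the weights (2.1), let

$$\begin{cases}u_n=J_\lambda^{B_1}\big(x_n+\gamma A^*(J_\lambda^{B_2}-I)Ax_n\big);\\[2pt] \big\|y_n-S\big(u_n-\tau A^*(I-U)Au_n\big)\big\|\le\eta_n\|y_n-x_n\|;\\[2pt] x_{n+1}=\alpha_nf(x_n)+\sum_{k=0}^nc_{n+1-k}\,y_k.\end{cases}\tag{3.1}$$

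If $\eta_n\to0$, then $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ converge strongly to $z$.

More generally, suppose that $\bar\eta=\limsup\eta_n<(1-\alpha)/K$. Then $\{x_n\}$ is bounded, $\|x_n-Tx_n\|\to0$, and

$$\Big(\frac1N\sum_{N\le n<2N}\|x_n-Tx_n\|^2\Big)^{1/2}=O(N^{-\beta}),\tag{3.2}$$

$$\limsup_{n\to\infty}\|x_n-z\|\le\frac{K\bar\eta}{1-\alpha-K\bar\eta}\,\|f(z)-z\|.\tag{3.3}$$

**Proof.** The first two lines of (3.1) say that $y_n$ is an $\eta_n$-value of $T$ at $x_n$. Until the last paragraph we use only that $T$ is nonexpansive with fixed point set $\Omega$. We may therefore translate and assume $z=0$.

Take $h=1$ and $\varepsilon=0$ in Section 2. We shall choose $K=\max\{2/\sigma,2C_0\}$, where $C_0$ is the constant in (3.6). Fix $\eta$ with $\bar\eta<\eta<(1-\alpha)/K$, so that $\eta\le\sigma/2\le1/2$. Fix $n_0\ge1$ such that $\eta_n\le\eta$ for $n\ge n_0$.

Put $g_n=y_n-x_n$, $e_n=y_n-Tx_n$ and $Q=\sum_{j<n_0}\|y_j\|$. For $n\ge n_0$ we have $\|g_n\|\le2\|Tx_n-x_n\|\le4\|x_n\|$, and so $\|y_n\|\le3\|x_n\|$. Set $x_n=y_n=0$ for $n<0$.

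In Steps 1 and 2 we assume that

$$M=\|f(0)\|+\sup_{n\ge n_0}\|x_n\|$$

is finite. Step 3 removes this assumption.

**Step 1.** We show that, for $N\ge4n_0$,

$$\Big(\sum_{N\le n<2N}\|g_n\|^2\Big)^{1/2}\le CN^{1/2-\beta}\Big(M+\frac QN\Big).\tag{3.4}$$

Let $\phi$ vanish outside $(N/2,3N)$, equal $1$ on $[N,2N]$, and interpolate linearly in between. Then $\|\phi_{\cdot+k}-\phi\|_2\le C\sqrt N\min\{1,k/N\}$. Since $0<\beta<1$, (2.2) gives

$$\Theta:=\sum_{k\ge1}c_k\|\phi_{\cdot+k}-\phi\|_2\le CN^{1/2-\beta}.$$

We apply Lemma 2.4 to $\phi x$, $\phi y$ and $\phi w$. Its first hypothesis holds because $\phi_n=0$ for $n<n_0$. For the second, use the identity

$$\begin{aligned}\langle\phi_i\mu_i-\phi_j\mu_j,\phi_iw_i-\phi_jw_j\rangle={}&\phi_i\phi_j\langle\mu_i-\mu_j,w_i-w_j\rangle\\&+(\phi_i-\phi_j)\big(\langle\mu_i,\phi_iw_i\rangle-\langle\mu_j,\phi_jw_j\rangle\big).\end{aligned}$$

By (2.6), the first term on the right is nonpositive, and $\|\mu_i\|\le M$ on the support of $\phi$. Hence (2.3) and the Cauchy-Schwarz inequality give $[\phi\mu,\phi w]\le M\Theta\|\phi w\|_2$. We may thus take $E=M\Theta$.

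By (3.1), the remainder $r=\phi x-c*(\phi y)$ is

$$r_n=\phi_n\alpha_{n-1}f(x_{n-1})+\sum_{k\ge1}c_k(\phi_n-\phi_{n-k})y_{n-k},\tag{3.5}$$

where the first term is read as zero when $\phi_n=0$. That term has $\ell^2$ norm at most $CMN^{1/2-\beta}$. The terms of the sum with $n-k\ge n_0$ contribute at most $3M\Theta$. In the other nonzero terms, $\phi_{n-k}=0$ and $k\ge N/4$, so they contribute at most $CQN^{-1/2-\beta}$. As $\sigma-\eta\ge\sigma/2$, Lemma 2.4 proves (3.4).

**Step 2.** We estimate the accumulated error $\mathcal E_n=\sum_{0\le k<n}v_{n-k}\|e_k\|$. We claim that, for $N_0\ge4n_0$ and all $n$,

$$\mathcal E_n\le\sum_{0\le k<\min\{n,N_0\}}v_{n-k}\|e_k\|+C_0\eta\Big(M+\frac Q{N_0}\Big),\tag{3.6}$$

where $C_0$ depends only on $\beta$.

Divide $[N_0,n)$ into the blocks $I_N=[N,2N)\cap[0,n)$, where $N=2^iN_0<n$. On each block,

$$\Big(\sum_{k\in I_N}v_{n-k}^2\Big)^{1/2}\le CN^{1/2}n^{\beta-1}.$$

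For $N\le n/4$ this follows from $n-k\ge n/2$. For $N>n/4$ it follows from $\sum_{j\le n}v_j^2\le Cn^{2\beta-1}$, which holds because $\beta>1/2$.

By (3.4) and $\|e_k\|\le\eta\|g_k\|$, the block $I_N$ contributes at most $C\eta(M+Q/N_0)(N/n)^{1-\beta}$ to $\mathcal E_n$. Summing this geometric progression proves (3.6).

**Step 3.** We prove that $\{x_n\}$ is bounded. For $p\ge4n_0$, let $\{x_n^{(p)}\}$ be generated by (3.1) with the given $y_0,\dots,y_{p-1}$ and with exact values of $T$ from then on. It agrees with $\{x_n\}$ for $n\le p$.

Take any number that bounds $\|f(0)\|/(1-\alpha)$ and the norms of $x_0,\dots,x_p,y_0,\dots,y_{p-1}$. By induction it bounds every $\|x_n^{(p)}\|$. Thus $b_p=\sup_n\|x_n^{(p)}\|$ is finite, and Steps 1 and 2 apply to this sequence.

Use Lemma 2.3 with $s_n=\|x_n^{(p)}\|$, $\delta_n=\alpha b_p+\|f(0)\|$, and $t_n$ equal to the norm of the error. Together with (3.6) for $N_0=4n_0$, this gives

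$$b_p\le\|x_0\|+\alpha b_p+\|f(0)\|+\sum_{0\le k<4n_0}\|e_k\|+C_0\eta\big(b_p+\|f(0)\|+Q\big).$$

Since $\alpha+C_0\eta<1$, the numbers $b_p$ are bounded independently of $p$. Hence $M<\infty$.

Now (3.4) holds for the original sequence, and it implies $g_n\to0$ because $\beta>1/2$. As $\|x_n-Tx_n\|\le2\|g_n\|$ for $n\geq n_0$, we obtain (3.2) and $\|x_n-Tx_n\|\to0$.

**Step 4.** We prove (3.3). Put $l=\limsup\|x_n\|=\limsup\|y_n\|$. By Lemma 2.2, all weak cluster points of $\{x_n\}$ lie in $\Omega$. Since $P_\Omega f(0)=0$,

$$\limsup_{n\to\infty}\langle f(0),x_n\rangle\le0.\tag{3.7}$$

In (3.6), let $n\to\infty$, then $N_0\to\infty$, then $n_0\to\infty$, and finally $\eta\downarrow\bar\eta$. This gives

$$\limsup_{n\to\infty}\mathcal E_n\le C_0\bar\eta\,(l+\|f(0)\|).\tag{3.8}$$

Taking the inner product of the last line of (3.1) with $x_{n+1}$, we find

$$\|x_{n+1}\|^2\le\alpha_n\langle f(0),x_{n+1}\rangle+\Big(\alpha\alpha_n\|x_n\|+\sum_{k=0}^nc_{n+1-k}\|y_k\|\Big)\|x_{n+1}\|.$$

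The weights in parentheses sum to at most one. Using $2st\le s^2+t^2$ and $\|y_k\|^2\le\|x_k\|^2+2\|e_k\|\|y_k\|$, we obtain

$$\|x_{n+1}\|^2\le\alpha_n\big(\alpha\|x_n\|^2+2\langle f(0),x_{n+1}\rangle\big)+\sum_{k=0}^nc_{n+1-k}\big(\|x_k\|^2+2\|e_k\|\|y_k\|\big).$$

Apply Lemma 2.3. Since $v_n\to0$, any fixed initial part of the resulting sums tends to zero. Hence (3.7) and (3.8) give

$$l^2\le\alpha l^2+2C_0\bar\eta\,l\,(l+\|f(0)\|),$$

which implies (3.3).

If $\bar\eta=0$, then $x_n\to z$ and $y_n\to z$. In the original coordinates, the proof of Lemma 2.1 gives $\|u_n-z\|\le\|x_n-z\|$, so $u_n\to z$ as well. ∎

We now turn to a constant level $\eta$, which may be close to $1$. By a *method* we mean a deterministic rule that is given $\eta$ and a starting point $a\in H_1$, and has access to the problem only through $\eta$-values of $T$ at points of its choice. Any answers satisfying (1.5) may be returned.

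**Proposition 3.1.** Assume (H). Let $\beta\in(0,1)$, $h\in(0,1]$ and $\eta\ge0$ satisfy $\Delta:=\sigma-\eta>0$, with $\kappa,\sigma$ as in (2.4). For $N\ge4$ put

$$q=1-\frac{2\log N}N,\qquad \varepsilon=\frac{4(1-q)^\beta}\Delta,$$

and suppose that $\varepsilon\le1$. Given $a\in H_1$, define for $0\le n<N$

$$x_n=a+(1-\varepsilon)\sum_{k=1}^nc_kq^k(y_{n-k}-a),\qquad y_n=x_n+h(\hat y_n-x_n),\tag{3.9}$$

where $\hat y_n$ is an $\eta$-value of $T$ at $x_n$. Let $b$ be the first $x_n$ that minimizes $\varepsilon\|x_n-a\|+\kappa\|y_n-x_n\|$. Then

$$\|b-a\|\le\frac{37}\Delta d(a),\qquad \|b-Tb\|\le\frac{296}{\kappa h\Delta^2}\Big(\frac{2\log N}N\Big)^\beta d(a).\tag{3.10}$$

**Proof.** Translate so that $P_\Omega a=0$. Then $T0=0$, $\|a\|=d(a)$, and

$$x_n=\omega_na+(1-\varepsilon)\sum_{k=1}^nc_kq^ky_{n-k},\qquad \omega_n=1-(1-\varepsilon)\sum_{k=1}^nc_kq^k.$$

By (2.1), $0\le\omega_n\le\varepsilon+(1-q)^\beta+q^n\le2\varepsilon+q^n$.

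For the purpose of the proof, continue this recursion for $n\ge N$ with $\omega_n=0$ and $\hat y_n=Tx_n$. Extend all sequences by zero to $n<0$. Write $\tilde x_n=q^{-n}x_n$, and likewise for $y$, $w$ and $\mu$. Then

$$\tilde x=(1-\varepsilon)\,c*\tilde y+r,\qquad r_n=q^{-n}\omega_na.$$

The sequence $r$ has finite support, and $\|\tilde y_n\|\le\|\tilde x_n\|$ for $n\ge N$. Summing norms shows that $\varepsilon\sum_{n\le p}\|\tilde x_n\|$ is bounded in $p$. Hence all four weighted sequences lie in $\ell^2$.

Put $W=(\sum_{0\le n<N}q^{-2n})^{1/2}$. We have $W\ge q^{1-N}\ge N^{3/2}$ and $\varepsilon\ge1/N$. Therefore

$$\|r\|_2\le(2\varepsilon W+\sqrt N)\,d(a)\le3\varepsilon W d(a).$$

For $i=j+k$, (2.6) gives $\langle q^k\tilde\mu_i-\tilde\mu_j,q^k\tilde w_i-\tilde w_j\rangle\le0$. Subtracting this quantity, we get

$$\langle\tilde\mu_i-\tilde\mu_j,\tilde w_i-\tilde w_j\rangle\le(1-q^{2k})\langle\tilde\mu_i,\tilde w_i\rangle-(1-q^k)\big(\langle\tilde\mu_i,\tilde w_j\rangle+\langle\tilde\mu_j,\tilde w_i\rangle\big).$$

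Here $\langle\tilde\mu_i,\tilde w_i\rangle\le0$, and $\sum_kc_k(1-q^k)=(1-q)^\beta$. By (2.3),

$$[\tilde\mu,\tilde w]\le(1-q)^\beta\|\tilde x\|_2\|\tilde w\|_2.$$

The first hypothesis of Lemma 2.4 holds term by term by (1.5). The lemma therefore applies with $E=\frac14\Delta\varepsilon\|\tilde x\|_2$. For $Z=\max\{\kappa\|\tilde y-\tilde x\|_2,\varepsilon\|\tilde x\|_2\}$ it gives $Z\le3\|r\|_2/\Delta+Z/2$. Thus $Z\le18\varepsilon Wd(a)/\Delta$, and

$$\min_{0\le n<N}\big(\varepsilon\|x_n-a\|+\kappa\|y_n-x_n\|\big)\le\frac{2Z}W+\varepsilon d(a)\le\frac{37\varepsilon}\Delta d(a).$$

Since $\|x_n-Tx_n\|\le2\|y_n-x_n\|/h$, this proves (3.10). ∎

**Theorem 3.2.** Let $0<\eta<1$ and $\beta_\eta=\frac2\pi\arccos\eta$. There are positive constants $K_1,K_2$, depending only on $\eta$, such that the following hold for every $N\ge2$.

(i) There is a method which, for every problem satisfying (H), uses at most $N$ $\eta$-values and returns a point $b$ with

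$$\|b-Tb\|\le K_1(\log N)^4N^{-\beta_\eta}d(a).$$

(ii) Let $H_1=H_2$ be infinite-dimensional. For every method using at most $N$ $\eta$-values, there are a problem satisfying (H), with $S,U$ averaged and $d(a)\le1$, and admissible answers for which the output $b$ satisfies

$$\|b-Tb\|\ge K_2N^{-\beta_\eta}.$$

**Proof.** For (i) and large $N$, apply Proposition 3.1 with $\beta=\beta_\eta-1/\log N$ and $h=(\kappa-\eta)/2$. Then $\kappa>\eta$, $\Delta\ge h$, and $h$ is of exact order $1/\log N$. Also $N^{-\beta}=eN^{-\beta_\eta}$. Hence $\varepsilon\le1$ for large $N$, and (3.10) gives (i). For the finitely many remaining $N$, return $a$ and use $\|a-Ta\|\le2d(a)$.

We prove (ii) in three steps, writing $\beta=\beta_\eta$ and assuming $a=0$.

**Step 1.** We construct an exact and an inexact multiplier. For $0<|\zeta|\le1$ put

$$m=(1-\zeta)^\beta,\qquad \Psi(\zeta)=-\delta\,\frac{me^{m/2}}\zeta,\qquad \delta=\frac{\sin(\beta\pi/4)}{4e}.$$

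On the unit circle $\mathbb T$, write $\zeta=-e^{2i\psi}$ with $|\psi|\le\pi/2$, so that $m=(2\cos\psi)^\beta e^{i\beta\psi}$. Define $\Phi=e^{is}(\cos s)\Psi$, where $s=(1-\beta)\psi$. We claim that

$$|\Phi-\Psi|\le\eta|\Psi|,\qquad |\Phi|^2\le\operatorname{Re}\Phi\qquad\text{on }\mathbb T.\tag{3.11}$$

The first inequality holds because $|e^{is}\cos s-1|=|\sin s|\le\cos(\beta\pi/2)=\eta$.

For the second, assume $\psi\ge0$ by symmetry. We have $\Phi=|\Phi|e^{-i(\psi-t)}$, where $t=\frac12|m|\sin\beta\psi\in[0,\psi]$. Since $|m|\le2$,

$$|\Phi|\le\tfrac14|m|\sin(\beta\pi/4)\le\tfrac12.$$

If $\psi\le\pi/4$, then $\cos(\psi-t)\ge\frac12$. If $\psi\ge\pi/4$, then $\cos(\psi-t)\ge\sin t\ge\frac1\pi|m|\sin(\beta\pi/4)$. In both cases $|\Phi|\le\cos(\psi-t)$, which proves (3.11).

**Step 2.** Put $n=N+1$ and $\rho=\delta(2n)^{-\beta}$. We find a probability measure $\nu$ on $\mathbb T$ such that

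$$|P'(0)|\le\frac2\rho\|P\circ\Psi\|_{L^2(\nu)}\tag{3.12}$$

for every complex polynomial $P$ of degree at most $n$.

Suppose that $|P\circ\Psi|\le1$ on $\mathbb T$. The function $\zeta^nP(\Psi(\zeta))$ is holomorphic in the disc and continuous on its closure. Hence $|P(\Psi(\zeta))|\le|\zeta|^{-n}$.

The set $O=\Psi(\{0<|\zeta|<1\})$ is open. Its complement is compact, because $\Psi$ has a pole at $0$, and its boundary lies in $\Psi(\mathbb T)$. By the maximum principle, $|P|\le1$ outside $O$.

Next, $|\Psi(\zeta)|\ge\delta|1-\zeta|^\beta$, since $\operatorname{Re}m\ge0$. Thus $|\Psi(\zeta)|=\rho$ forces $|1-\zeta|\le1/(2n)$, and then $|\zeta|^{-n}\le2$. It follows that $|P|\le2$ on the whole circle of radius $\rho$ about $0$. Cauchy's estimate and homogeneity give

$$|P'(0)|\le\frac2\rho\max_{\mathbb T}|P\circ\Psi|.$$

By the Hahn-Banach and Riesz theorems, the functional $P\circ\Psi\mapsto P'(0)$ is represented by a nonzero complex measure of total variation at most $2/\rho$. Its normalized variation $\nu$ satisfies (3.12).

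**Step 3.** We construct the problem. Regard $H_0=L^2(\nu;\mathbb C)$ as a separable real Hilbert space. For a linear isometry $V:H_0\to H_1$ put

$$Sx=x-V\big(\Phi\cdot(V^*x-1)\big),\qquad \hat y(x)=x-V\big(\Psi\cdot(V^*x-1)\big).$$

By (3.11), $S$ is firmly nonexpansive and $\hat y(x)$ is an $\eta$-value of $S$ at $x$. The unit vector $V1$ is fixed by $S$. Taking $A=U=I$ and $B_1=B_2=0$ gives $T=S$ and $d(0)\le1$.

Let $Y_0=\{0\}$, and let $Y_j$ be the real span of $\Psi,\dots,\Psi^j$. Denote the queries by $x_0,\dots,x_{N-1}$, adding unused queries if necessary, and the output by $x_N$. We define $V$ as the method runs.

When $x_j$ is chosen, $V$ has been defined on $Y_j$. If $j<N$, extend it isometrically to $Y_{j+1}$ so that $V(Y_{j+1}\ominus Y_j)$ is orthogonal to $x_0,\dots,x_j$. If $j=N$, extend it to $H_0$ so that $V(Y_N^\perp)$ is orthogonal to $x_0,\dots,x_N$. These extensions exist because $H_1$ is infinite-dimensional.

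By construction, $V^*x_j$ lies in $Y_j$ and is determined by $V|_{Y_j}$. Hence $\Psi\cdot(V^*x_j-1)\in Y_{j+1}$, and the answer $\hat y(x_j)$ is determined by $V|_{Y_{j+1}}$. The answers are therefore consistent with the final $V$.

Finally, $\Psi\cdot(V^*x_N-1)=P\circ\Psi$ with $\deg P\le N+1$ and $P'(0)=-1$. By (3.11) and (3.12),

$$\|x_N-Tx_N\|\ge(1-\eta)\|P\circ\Psi\|_{L^2(\nu)}\ge\frac{(1-\eta)\delta}2(2N+2)^{-\beta}.$$

This proves (ii). ∎

**Theorem 3.3.** For every $\eta\in[0,1)$ there is a method, using finitely many $\eta$-values at each stage, whose outputs converge strongly to a point of $\Omega$ for every problem satisfying (H).

**Proof.** We search for the leftmost path in a tree, as in the finite injury arguments of computability theory.

**Step 1.** We construct the tree. Fix $\beta$ and $h$ so small that $\Delta=\sigma-\eta>0$. Running (3.9) from a point $a$ for all large $N$ gives points $b_N$ with

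$$\|b_N-a\|\le37d(a)/\Delta,\qquad \|b_N-Tb_N\|\to0.$$

By Lemma 2.2, a weak cluster point of $\{b_N\}$ lies in $\Omega$. It also lies in the closed convex hull of $\{b_N\}$. Call the finite rational convex combinations of the $b_N$, listed in a fixed order, the children of $a$.

Index points by finite strings $s$ of positive integers. Let $a_\emptyset$ be the starting point, and let $a_{sj}$ be the $j$-th child of $a_s$. Each run of (3.9) is performed once and stored, and each $a_s$ needs only finitely many $\eta$-values. For every $s$,

$$\sup_j\|a_{sj}-a_s\|\le\frac{37}\Delta d(a_s),\qquad \inf_jd(a_{sj})=0.\tag{3.13}$$

**Step 2.** We define the outputs. Call a string $s$ of length $k\ge1$ *$n$-good* if $\|a_{sj}-a_s\|\le2^{-k}$ for all $j\le n$. Call it *good* if it is $n$-good for every $n$.

At stage $n$, compute $a_s$ for all strings of length at most $n+1$ with entries at most $n$. Starting from $\emptyset$, move repeatedly from $s$ to $sj$, where $j\le n$ is the least index for which $sj$ is $n$-good. Stop when there is no such index or the length reaches $n$. Let $z_n$ be the point reached.

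**Step 3.** We prove convergence. By (3.13), every string has a good child, and a good string $s$ of length $k$ satisfies $d(a_s)\le2^{-k}$. Let $s_0=\emptyset$, and let $s_{k+1}$ be the first good child of $s_k$.

A string that is not good fails to be $n$-good for all large $n$. Hence, for each fixed $k$, the path at stage $n$ passes through $s_k$ for all large $n$. Each later move, from a string of length $i\ge k$, has size at most $2^{-i}$. Therefore $\|z_n-a_{s_k}\|\le2^{1-k}$ for all large $n$.

Thus $\{z_n\}$ is a Cauchy sequence and $d(z_n)\to0$. Its limit lies in $\Omega$. ∎

**Remark 3.1.** Theorem 3.1 reaches the conclusion of [9, Theorem 3.1] for nonexpansive $S,U$ and arbitrary vanishing relative errors. It needs none of the rate or summability conditions on $\eta_n$ used in [13] [14] [15]. Algorithm (1.4) is not a special case of (3.1), and Example 3.1 shows that some change of algorithm is necessary. The cost of (3.1) is that all earlier $y_k$ are stored.

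**Remark 3.2.** The point $u_n$ need not be computed exactly. If each of the four factors in (1.3) is evaluated with an error, then $\|y_n-Tx_n\|$ is at most the sum of the norms of these errors. Criterion (1.5) compares the total error with the whole displacement $\|y_n-x_n\|$. We make no claim when each error is compared only with the displacement of its own factor.

**Remark 3.3.** Theorem 3.3 is a solvability result. Its search is exhaustive, we give no rate for it, and its limit need not be the viscosity solution.

We close with two examples. In both, $H_1=H_2$, $A=U=I$ and $B_1=B_2=0$, so that $T=S$.

**Example 3.1.** Let $\{\theta_n\}\subset(0,1)$ be any sequence tending to zero. We show that (1.4) can diverge when $y_n$ is an $\eta_n$-value and $\eta_n\to0$.

On $L^2((0,1);\mathbb C)$, regarded as a real space, let $(Sx)(t)=x(t)/(1+it)$. This mapping is firmly nonexpansive, and $\Omega=\{0\}$. Take $f=0$ and $x_0=1$. The numbers

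$$\xi_n=\frac1n\Big(1-\sum_{k<n}\log(1-\theta_k)\Big)$$

tend to zero. Choose a nonincreasing sequence $\eta_n\to0$ in $(0,1]$ with $\eta_n^4\ge\xi_n$ for large $n$, and put

$$y_n=Sx_n+i\eta_n(Sx_n-x_n).$$

Since $y_n-x_n=(1+i\eta_n)(Sx_n-x_n)$, this is an $\eta_n$-value. The recursion in (1.4) gives

$$x_n(t)=\prod_{k<n}(1-\theta_k)\frac{1+\eta_kt}{1+it}.$$

For large $n$ we have $\eta_n\ge n^{-1/4}$. Hence, for $t\in[\eta_n/4,\eta_n/2]$ and large $n$,

$$\log|x_n(t)|\ge n\Big(\frac{\eta_nt-t^2}2-\xi_n\Big)\ge n\Big(\frac{\eta_n^2}{16}-\eta_n^4\Big)\ge\frac{\sqrt n}{32}.$$

Thus $\|x_n\|^2\ge\frac14n^{-1/4}e^{\sqrt n/16}\to\infty$. With the same data and error levels, (3.1) converges strongly to $0$.

**Example 3.2.** Theorem 3.3 fails for $\eta=1$, already in $\mathbb R^2$. Let $S_1$ and $S_2$ be the projections onto the disjoint closed convex sets

$$C_1=\{(s,t):t\le0\},\qquad C_2=\{(s,t):t\ge1+e^s\}.$$

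For $x\in\mathbb R^2$ put $p_i=S_ix-x$. A point $x+v$ is a $1$-value of $S_i$ at $x$ exactly when $2\langle v,p_i\rangle\ge\|p_i\|^2$.

The vector $p_1$ is vertical, whereas a nonzero $p_2$ is never vertical. Hence the two inequalities always have a common solution $v$. A method can therefore be given identical answers for $S=S_1$ and $S=S_2$. It then produces the same sequence for both problems, and this sequence cannot converge to a point of both $C_1$ and $C_2$.
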